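\documentclass[onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Hn}{H^{(n)}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\near}[1]{\langle #1\rangle}
\newcommand{\Cin}{\operatorname{Cin}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Convergence rates for R\'enyi's dimensional entropy on curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'enyi's dimensional entropy of a law on a curve is the limit of $\Hn-\ln n$, where $\Hn$ is the entropy of its quantization by cubes of side $1/n$. Vigneaux asked for a formula for its difference with the entropy relative to the Hausdorff measure. We determine how accurate any such formula can be, for curves of finite total curvature without cusps and densities of bounded variation that are bounded below. Suppose that the unit tangent is $\alpha$-H\"older and not constant on some subarc, with $0<\alpha\le1$. Then the distance from $\Hn-\ln n$ to any constant, averaged over $n\le N$, is at least of order $N^{-1/(1+\alpha)}$. We prove this for every piecewise convex plane curve, and for almost every translate of a curve in $\Rr^d$. The order is attained for each $\alpha$, so a rough curve can give faster convergence than a smooth one. On closed convex plane curves of positive curvature with continuous density, the error is asymptotically $n^{-1/2}$ times an explicit almost periodic series, similar to Hardy's series for the circle problem. For piecewise convex plane curves we also find exactly when R\'enyi's limit exists. The results extend to stratified measures obtained by adding finitely many atoms and a sufficiently regular absolutely continuous part.
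\end{abstract}

\begin{IEEEkeywords}
dimensional entropy, generalized entropy, stratified measures, rectifiable measures, uniform quantization, lower bounds, exponential sums
\end{IEEEkeywords}

\section{Introduction}

Let $X$ be a random vector in $\Rr^d$ with law $\rho$, and let $\Hn(\rho):=H_\#(\lfloor nX\rfloor)$ be the Shannon entropy of the cube of the mesh $\Zz^d/n$ that contains it. R\'enyi \cite{Renyi} defined the information dimension $s$ and the dimensional entropy $\Lambda$ of $\rho$ through the expansion
\begin{equation}\label{eq:renyi}
\Hn(\rho)=s\ln n+\Lambda+o(1).
\end{equation}
Under finiteness conditions, he established it for discrete laws, absolutely continuous laws and their mixtures. In those cases $\Lambda$ equals Csisz\'ar's generalized entropy \cite{Csiszar}
\[
H_\mu(\rho):=-\int\ln\frac{\mathrm d\rho}{\mathrm d\mu}\dd\rho,
\]
where $\mu$ is the counting measure, the Lebesgue measure or their sum.

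Koliander, Pichler, Riegler, and Hlawatsch \cite{Koliander} studied $H_\mu(\rho)$ when $\mu$ is the Hausdorff measure on an $m$-rectifiable set. Vigneaux \cite{Vigneaux,VigneauxGSI} went on to \emph{stratified measures}, which mix rectifiable measures of several dimensions. He observed that $\Lambda$ and $H_\mu(\rho)$ already differ for a single stratum, because of the term
\begin{equation}\label{eq:defect}
\Delta_n(\rho):=\sum_{Q}\rho(Q)\ln\bigl(n^m\mu(Q)\bigr),
\end{equation}
where $Q$ runs over the cubes of the mesh. The last problem in \cite[Sec.~VI]{Vigneaux} asks for a simple formula for the limit of $\Delta_n$. Such a formula would extend \eqref{eq:renyi} to these measures.

In this article we show how accurate that extension can be in the first case not covered by R\'enyi, a stratum of dimension one. We work with \emph{curve laws} (Definition \ref{def:curve}): the carrier is a finite union of arcs of finite total curvature, without cusps, and the density has bounded variation and is bounded below. Consider first the uniform law on the unit circle centered at the origin. We shall see that
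\begin{multline}\label{eq:circle}
\Hn(\rho)=\ln n+\ln\pi+\frac{2C_{\mathrm{Cat}}+\ln2}{\pi}\\
-\frac1{2\pi^3\sqrt n}\sum_{\substack{\xi\in\Zz^2\\ \xi_1\xi_2\ne0}}\frac{\Cin(2\pi\min_i|\xi_i|)}{|\xi_1\xi_2|\,\norm\xi_2^{1/2}}\cos\Bigl(2\pi n\norm\xi_2-\frac\pi4\Bigr)+o(n^{-1/2}).
\end{multline}
Here $C_{\mathrm{Cat}}$ is Catalan's constant and $\Cin(x)=\int_0^x(1-\cos t)\,t^{-1}\dd t$. Each term of the series comes from a point where the tangent has rational slope.

Could another curve, or a better density, make these terms cancel? Our main result says that it cannot. Suppose that the unit tangent is $\alpha$-H\"older and not constant on some subarc, however short, where $0<\alpha\le1$. Then
\begin{equation}\label{eq:LB}
\liminf_{N\to\infty}\;N^{\frac1{1+\alpha}}\cdot\frac1N\sum_{n=1}^N\bigl|\Hn(\rho)-\ln n-\Lambda\bigr|>0\qquad\text{for every }\Lambda\in\Rr.
\end{equation}
We prove this for every piecewise convex curve law in the plane (Theorem \ref{thm:plane}), and for almost every translate of an arbitrary curve law in $\Rr^d$ (Theorem \ref{thm:space}). The bound has the right order. For $\alpha=1$ this follows from \eqref{eq:circle}. For $\alpha<1$ we construct a convex $C^{1,\alpha}$ arc, not straight, on which the error is $O(n^{-1/(1+\alpha)})$ (Theorem \ref{thm:holder}). Thus the best possible rate gets worse as the tangent becomes more regular.

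The reason for \eqref{eq:LB} is a sign. In the plane, the remainder in \eqref{eq:renyi} is, up to a constant and a small error, minus the cosine transform of a \emph{positive} measure, so distinct parts of the curve cannot compensate each other. The same fact settles Vigneaux's problem for piecewise convex curve laws in the plane (Theorem \ref{thm:exist}). The limit of $\Delta_n$ exists exactly when every segment of nonzero rational slope in the carrier lies on a line through a point of $\Zz^2$. When there are no such segments, it is an explicit average over the tangent directions.

We know of no earlier determination of the order of the remainder in \eqref{eq:renyi} on a curved stratum. The quantization results of \cite{Csiszar,Koliander} and \cite[Thm.~2]{Vigneaux} are expressed through the Hausdorff measures of the cells and do not evaluate \eqref{eq:defect}. Charusaie, Amini, and Rini \cite{Charusaie} find the constant term of the rate-distortion function for affine strata. The mean of $\Hn$ over translations of the grid is the rate of a dithered quantizer \cite{ZamirFeder}, and Magland \cite{Magland} uses Fourier analysis to compare it with $\Hn$ for Gaussian sources.

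Our methods come from the theory of lattice points, and \eqref{eq:circle} is modeled on Hardy's series for the circle problem \cite{Hardy}. We use van der Corput's estimates \cite{Titchmarsh} and Kendall's Fourier expansion in a random translation \cite{Kendall}. Testing a series with positive coefficients against Fej\'er's kernel is a standard way to get lower bounds, see \cite{Sound}, and the relation between Fourier transforms and caps of convex curves is also classical \cite{BNW}. The works closest to ours in their geometry are those of Lester and Wigman \cite{LesterWigman}, on the areas that a large disc cuts from unit squares, and Kampf \cite{Kampf}, on the variance of digital estimators of surface area. They concern other functionals than the entropy.

\subsection*{Organization of the paper}

Section \ref{sec:prelim} defines curve laws and recalls some estimates for exponential sums. Section \ref{sec:plane} proves the lower bound and the existence criterion in the plane. Section \ref{sec:sharp} shows that the bound is attained. Section \ref{sec:space} treats curves in $\Rr^d$, with one lemma proved in the appendix. Section \ref{sec:strat} adds strata of other dimensions.

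\subsection*{Notation}

We write $\e(t)=\exp(2\pi it)$ and denote by $\near t$ the distance from $t$ to $\Zz$. The integer part of a vector is taken coordinatewise. The Lebesgue measure of $I\subset\Rr$ is $|I|$, and $\varphi_*\nu$ is the image of a measure $\nu$ under a map $\varphi$. Derivatives of bounded variation are taken right-continuous. The positive constants $c$, $C$ and those implied by $O(\cdot)$ may depend on the law, but not on $n$, $N$ or summation indices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Curve laws}

\begin{definition}[Curve law]\label{def:curve}
An \emph{arc law} on $\Rr^d$, $d\ge2$, is the image of the uniform law on $[0,1]$ under a bi-Lipschitz map $\gamma:[0,1]\to\Rr^d$ whose derivative $v$ has bounded variation. A \emph{curve law} is a finite mixture $\rho=\sum_iq_i\rho_i$ of arc laws, with $q_i>0$, whose arcs $E_i$ meet without cusps. This means that, for some nonempty finite set $Z$ and some $c>0$,
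\[
\norm{x-y}_2\ge c\dist(x,Z)\qquad\text{whenever }x\in E_i,\ y\in E_j,\ i\ne j.
\]
A curve law on $\Rr^2$ is \emph{piecewise convex} if each $E_i$ can be taken in the boundary of a convex set.
\end{definition}

Let $\mu$ be the restriction of $\mathcal H^1$ to $E=\bigcup_iE_i$. On $E_i$, the density of $\rho$ with respect to $\mu$ is $f=q_i/\norm v_2$ and the unit tangent is $T=v/\norm v_2$. We may always subdivide the arcs, adding the new endpoints to $Z$. A positive $C^1$ density on a compact embedded $C^2$ curve gives a curve law. It is piecewise convex if, for instance, the curve is planar and real analytic.

\begin{definition}[Bend]
Let $0<\alpha\le1$. An \emph{$\alpha$-bend} of a curve law is a subarc of some $E_i$ on which $T$ is $\alpha$-H\"older and not constant.
\end{definition}

For $v\in\Rr^d\setminus\{0\}$, set
\begin{equation}\label{eq:Phi}
\Phi(v)=\ln\norm v_\infty-1+\int_0^{1/\norm v_\infty}\Bigl(1-\prod_{i=1}^d(1-r|v_i|)\Bigr)\frac{\mathrm dr}r.
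\end{equation}
When $d=2$, this is $\Phi(v)=\ln\max_i|v_i|+\min_i|v_i|/(2\max_i|v_i|)$. We define
\[
h(\rho)=H_\mu(\rho)+\int\Phi(T)\dd\rho,\qquad R_n(\rho)=\Hn(\rho)-\ln n-h(\rho).
\]
Since $\Phi(v)=\ln\norm v_2+\Phi(T)$, an arc law satisfies $h(\rho)=\int_0^1\Phi(v(s))\dd s$.

\begin{lemma}\label{lem:mixture}
For a curve law, uniformly over its translates,
\[
R_n(\rho)=\sum_iq_iR_n(\rho_i)+O(1/n),\qquad \Delta_n(\rho)=-\int\Phi(T)\dd\rho-R_n(\rho)+O(1/n).
\]
\end{lemma}
\begin{IEEEproof}
For any finite mixture with label $Y$, the chain rule gives
\begin{equation}\label{eq:chain}
\Hn(\rho)=H_\#(Y)+\sum_iq_i\Hn(\rho_i)-H_\#(Y\mid\lfloor nX\rfloor).
\end{equation}
Cubes that meet two arcs lie within $C/n$ of $Z$, so their total mass is $O(1/n)$. Hence the last term is $O(1/n)$. Since the arcs overlap only in $Z$, we also have $h(\rho)=H_\#(Y)+\sum_iq_ih(\rho_i)$. This proves the first claim.

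Let $f_n$ equal $\rho(Q)/\mu(Q)$ on each cube $Q$ with $\mu(Q)>0$. Then $\Hn-\ln n+\Delta_n=-\int\ln f_n\dd\rho$. Both $f$ and $f_n$ lie between two positive constants. Outside the cubes just considered, $|f-f_n|$ at $\gamma(s)$ is at most the oscillation of $f\circ\gamma$ on $[s-C/n,s+C/n]$. The integral in $s$ of this oscillation is $O(1/n)$, because $f\circ\gamma$ has bounded variation. So $-\int\ln f_n\dd\rho=H_\mu(\rho)+O(1/n)$.
\end{IEEEproof}

Every result on $R_n$ below is therefore also a result on the term \eqref{eq:defect}.

\subsection{Exponential sums}

\begin{lemma}[van der Corput]\label{lem:vdc}
Let $\phi$ be continuous and either convex or concave on a bounded interval $I$. Let $w:I\to\Rr$, and let $V<\infty$ be the sum of $\sup|w|$ and the total variation of $w$. Put $S=\sum_{j\in I\cap\Zz}w(j)\e(\phi(j))$. The following hold with absolute constants.
\begin{enumerate}
\item If $|\phi'|\ge\lambda>0$, then $\int_Iw\,\e(\phi)\dd t=O(V/\lambda)$.
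\item If $L\ge2$ and $|\phi'|\le L-1$, then $S=\sum_{|l|\le L}\int_Iw(t)\e(\phi(t)-lt)\dd t+O(V\ln L)$.
\item If $\phi$ is $C^2$ and $0<\lambda\le|\phi''|\le A\lambda$, then $S=O\bigl(V(A|I|\lambda^{1/2}+\lambda^{-1/2}+1)\bigr)$.
\end{enumerate}
\end{lemma}

For smooth $\phi$ and $w=1$, these are Lemma 4.2, Lemma 4.7 and Theorem 5.9 in \cite{Titchmarsh}. There the sum in part 2 runs only over the $l$ close to the range of $\phi'$; the other $l$ add $O(\ln L)$ by part 1. The stated form follows by uniform approximation of $\phi$ and partial summation.

We shall also use Fej\'er's kernel $F_N(t)=\sum_{|n|<N}(1-|n|/N)\e(nt)$. It is nonnegative, has mean one, and satisfies
\begin{equation}\label{eq:fejer}
F_N(t)\ge N/3\qquad\text{if }\near t\le1/(2N).
\end{equation}
For fixed $t\notin\Zz$, it tends to zero as $N\to\infty$.

Finally, let $b$ be the $1$-periodic function that equals the binary entropy $-t\ln t-(1-t)\ln(1-t)$ on $[0,1]$. Integrating by parts twice,
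\[
\int_0^1b(t)\cos(2\pi kt)\dd t=-\frac1{(2\pi k)^2}\int_0^1\frac{1-\cos2\pi kt}{t(1-t)}\dd t\qquad(k\ge1).
\]
Since $b$ is even and has mean $1/2$, we obtain
\begin{equation}\label{eq:b}
b(t)=\frac12-\sum_{k\ge1}a_k\cos(2\pi kt),\qquad 0<a_k=\frac{\Cin(2\pi k)}{\pi^2k^2}=O\Bigl(\frac{\ln2k}{k^2}\Bigr).
\end{equation}

\section{Piecewise convex laws in the plane}\label{sec:plane}

\subsection{Reduction to exponential sums}

Call an arc law \emph{standard} if its arc is the graph $y=g(x)$ of a convex function on a compact interval $I$, with $0\le g'\le1$, and $g$ is either constant or strictly increasing. A piecewise convex law can be subdivided so that each piece becomes standard after a signed permutation of the coordinates. These permutations do not change $R_n$ for such a piece, because each coordinate is either constant or has no atoms. By Lemma \ref{lem:mixture}, it suffices to compute $R_n$ for standard laws.

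The abscissa $X_1$ of a standard law has a density $p$ of bounded variation, bounded above and below on $I$. If $g$ is strictly increasing, put
\[
J=g(I),\qquad G=g^{-1},\qquad w=p\circ G,\qquad \phi_{k,l}(y)=kG(y)-ly.
\]
The function $G$ is concave and $G'\ge1$. For an interval $J'\subset J$, define
\[
S_{n,k}(J')=\frac1n\sum_{j\in\Zz:\ j/n\in J'}w(j/n)\,\e\bigl(knG(j/n)\bigr),\qquad S_{n,k}=S_{n,k}(J).
\]
Trivially $S_{n,k}(J')=O(|J'|+1/n)$. If $kG'\le L-1$ on $J'$, part 2 of Lemma \ref{lem:vdc} gives
\begin{equation}\label{eq:poisson}
S_{n,k}(J')=\sum_{|l|\le L}\int_{J'}w\,\e(n\phi_{k,l})\dd y+O\Bigl(\frac{\ln L}n\Bigr).
\end{equation}

\begin{lemma}\label{lem:reduction}
Let $\rho$ be standard. If $g$ is constant, then $R_n(\rho)=O(1/n)$. Otherwise,
\[
R_n(\rho)=-\sum_{k\ge1}a_k\Re S_{n,k}+O(1/n).
\]
\end{lemma}
\begin{IEEEproof}
By a column we mean an interval $(i/n,(i+1)/n)$ contained in $I$. Let $o_i$ be the oscillation of $p$ on it, so that $\sum_io_i=O(1)$. At each point $x$ of the column, its mass equals $p(x)\exp(O(o_i))/n$. The two incomplete columns at the ends of $I$ have masses $m=O(1/n)$, for which $m\ln(nm)=O(1/n)$. Hence
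\[
H_\#(\lfloor nX_1\rfloor)=\ln n-\int_Ip\ln p\dd x+O(1/n).
\]
Since $h(\rho)=-\int_Ip\ln p\dd x+\frac12\int_Ipg'\dd x$, this settles the case of constant $g$.

Otherwise, $g$ maps a column onto an open interval of length at most $1/n$. So the column contains at most one of the points $x_j=G(j/n)$. If it contains none, it adds nothing to $H_\#(\lfloor nX_2\rfloor\mid\lfloor nX_1\rfloor)$. If it contains $x_j$, it adds its mass times $b(t)$, where $t$ is the fraction of that mass to the left of $x_j$. The log-odds of $t$ and of $nx_j-i$ differ by $O(o_i)$, and the binary entropy is a Lipschitz function of the log-odds. The column therefore adds $(p(x_j)b(nx_j)+O(o_i))/n$.

Points $x_j\in\Zz/n$ have $b(nx_j)=0$, and the incomplete columns account for $O(1/n)$. Thus
\[
H_\#(\lfloor nX_2\rfloor\mid\lfloor nX_1\rfloor)=\frac1n\sum_{j/n\in J}w(j/n)\,b\bigl(nG(j/n)\bigr)+O(1/n).
\]
To finish, insert \eqref{eq:b} and use $\frac1n\sum_jw(j/n)=\int_Jw\dd y+O(1/n)$, where $\int_Jw\dd y=\int_Ipg'\dd x$.
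\end{IEEEproof}

\subsection{Positivity}

Let $N\ge2$. For a standard law with $g$ strictly increasing, introduce the intervals $J_r=\{2^r\le G'<2^{r+1}\}$, $r\ge0$, and the positive measure on $\Rr$
\begin{equation}\label{eq:sigma}
\sigma_N=\sum_{k=1}^Na_k\sum_{r:\,2^r\le N}\ \sum_{|l|\le2^{r+2}k}(\phi_{k,l})_*\bigl(w\,\mathbf 1_{J_r}\dd y\bigr).
\end{equation}
If $g$ is constant, put $\sigma_N=0$. For a piecewise convex law, let $\sigma_N$ be the sum of the measures of its standard pieces, weighted by the $q_i$.

\begin{proposition}\label{prop:positive}
For a piecewise convex curve law, $\sigma_N(\Rr)=O(\ln^2N)$ and
\[
R_n(\rho)=-\int\cos(2\pi nt)\dd\sigma_N(t)+O\Bigl(\frac{\ln^2N}n\Bigr)\qquad(1\le n\le N).
\]
\end{proposition}
\begin{IEEEproof}
We may suppose that $\rho$ is standard and $g$ strictly increasing. Since $\sum_r2^r|J_r|\le\int_JG'\dd y=|I|$, the mass of $\sigma_N$ is $O(\sum_{k\le N}ka_k)=O(\ln^2N)$.

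In Lemma \ref{lem:reduction}, the terms with $k>N$ add up to $O(\ln N/N)$. The part of $J$ not covered by the $J_r$ with $2^r\le N$ is an interval of length at most $|I|/N$, so it contributes $O(1/n)$ to each $S_{n,k}$. On each of the remaining $O(\ln N)$ intervals $J_r$, apply \eqref{eq:poisson} with $L=2^{r+2}k\le4N^2$. The main terms give \eqref{eq:sigma}, and the errors have the stated size because $\sum_ka_k<\infty$.
\end{IEEEproof}

\subsection{The lower bound}

\begin{theorem}\label{thm:plane}
Every piecewise convex curve law on $\Rr^2$ that has an $\alpha$-bend satisfies \eqref{eq:LB}.
\end{theorem}
\begin{IEEEproof}
One of the standard pieces contains an $\alpha$-bend. For that piece, $G'$ is finite, $\alpha$-H\"older and not constant on some compact interval $J^*$ in the interior of $J$. Call a pair of integers $(k,l)$ admissible if $k\ge1$ and $l/k$ is interior to $G'(J^*)$. For such a pair, set $\theta(k,l)=\max_{J^*}\phi_{k,l}$. The maximum is attained exactly where $G'=l/k$.

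We claim that $\theta(k,l)\notin\Zz$ for some admissible pair. Suppose not, and take admissible pairs $(k,l)$ and $(k',l')$ with different ratios. The pairs $(jk+k',jl+l')$, $j\ge0$, are admissible and have distinct ratios. The sequence $\theta_j=\theta(jk+k',jl+l')$ is convex, integer-valued and has bounded increments. Hence $\theta_{j-1}+\theta_{j+1}=2\theta_j$ for large $j$. A maximizer for the index $j$ is then also a maximizer for $j+1$, so $G'$ takes two values at one point. This proves the claim.

Fix such a pair, write $\theta=\theta(k,l)$, and let $y_0$ be a maximizer. Then $|\phi_{k,l}(y)-\theta|\le C|y-y_0|^{1+\alpha}$ on $J^*$. For $N$ large, each $y$ near $y_0$ lies in some $J_r$ with $2^r\le N$ and $l\le2kG'(y)\le2^{r+2}k$. Discarding the other terms of $\sigma_N$, which are positive, we get
\begin{equation}\label{eq:cap}
\sigma_N\Bigl(\Bigl[\theta-\frac1{2N},\theta+\frac1{2N}\Bigr]\Bigr)\ge cN^{-1/(1+\alpha)}.
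\end{equation}

Now use the identity
\[
4\sum_{n=1}^{N}\Bigl(1-\frac nN\Bigr)\cos(2\pi n\theta)\cos(2\pi nt)=F_N(t-\theta)+F_N(t+\theta)-2.
\]
Together with Proposition \ref{prop:positive}, \eqref{eq:fejer} and \eqref{eq:cap}, it gives
\[
-4\sum_{n=1}^{N}\Bigl(1-\frac nN\Bigr)\cos(2\pi n\theta)R_n(\rho)\ge\int F_N(t-\theta)\dd\sigma_N(t)-C\ln^3N\ge cN^{\alpha/(1+\alpha)}-C\ln^3N.
\]
Adding a constant to $R_n$ changes the left-hand side by a fixed multiple of $F_N(\theta)-1$, which is bounded because $\theta\notin\Zz$. We may thus replace $R_n$ by $\Hn-\ln n-\Lambda$. The triangle inequality then yields \eqref{eq:LB}.
\end{IEEEproof}

\subsection{Existence of the limit}

Call a nondegenerate segment \emph{resonant} if its slope is a nonzero rational number.

\begin{theorem}\label{thm:exist}
Let $\rho$ be a piecewise convex curve law on $\Rr^2$ with carrier $E$. The sequences $\Hn(\rho)-\ln n$ and $\Delta_n(\rho)$ converge if and only if every resonant segment in $E$ lies on a line that meets $\Zz^2$. If $E$ contains no resonant segment, their limits are $h(\rho)$ and $-\int\Phi(T)\dd\rho$.
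\end{theorem}
\begin{IEEEproof}
Consider a standard piece with $g$ strictly increasing. On the interval $\{G'=l/k\}$, if it is not empty, $\phi_{k,l}$ takes a constant value $\theta_{k,l}$. Let $w_{k,l}$ be the integral of $w$ over this interval.

Fix $k$ and $M\ge1$, and apply \eqref{eq:poisson} on $\{G'\le M\}$. The rest of $J$ has length at most $|I|/M$. In the $l$-th integral, the set $\{|kG'-l|\ge\delta\}$ contributes $O(1/(n\delta))$ by Lemma \ref{lem:vdc}, and the measure of $\{0<|kG'-l|<\delta\}$ tends to zero with $\delta$. Letting $n\to\infty$, $\delta\to0$ and $M\to\infty$ in this order, we find
\[
S_{n,k}=\sum_lw_{k,l}\,\e(n\theta_{k,l})+o(1).
\]
Let $\sigma$ be the weighted sum over the pieces of the finite atomic measures $\sum_{k,l}a_kw_{k,l}\delta_{\theta_{k,l}}$. By Lemma \ref{lem:reduction} and dominated convergence in $k$,
\[
R_n(\rho)=-\int\cos(2\pi nt)\dd\sigma(t)+o(1).
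\]
The Ces\`aro means of $R_n$ thus tend to $-\sigma(\Zz)$. On the other hand, Dirichlet's theorem on simultaneous approximation gives $\liminf_nR_n=-\sigma(\Rr)$. So $R_n$ converges if and only if $\sigma$ is carried by $\Zz$, and then its limit is $-\sigma(\Rr)$.

Finally, $w_{k,l}>0$ exactly when the piece contains a segment of the line $kx-ly=\theta_{k,l}$. For coprime $k$ and $l$, this line meets $\Zz^2$ exactly when $\theta_{k,l}\in\Zz$, and $\theta_{jk,jl}=j\theta_{k,l}$. The claims on $\Delta_n$ follow from Lemma \ref{lem:mixture}.
\end{IEEEproof}

\begin{example}\label{ex:nolimit}
For the uniform law on the segment from $(0,\frac12)$ to $(1,\frac32)$, the difference $\Hn-\ln n$ is $0$ for even $n$ and $\ln2$ for odd $n$. By Theorem \ref{thm:exist}, adding other convex arcs never restores convergence. In particular, the uniform law on a $C^\infty$ closed convex curve that contains this segment has no dimensional entropy.
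\end{example}

\section{Optimality of the bound}\label{sec:sharp}

\subsection{Curves of positive curvature}

\begin{theorem}\label{thm:hardy}
Let $E\subset\Rr^2$ be a closed convex $C^2$ curve with curvature $\kappa>0$. Let $\rho$ have a positive continuous density $f$ of bounded variation on $E$. For $\xi\ne0$, let $x_\xi\in E$ be the point where $\xi$ is an outer normal. Then
\[
R_n(\rho)=-\frac1{\pi^2\sqrt n}\sum_{\substack{\xi\in\Zz^2\\ \xi_1\xi_2\ne0}}\frac{\Cin(2\pi\min_i|\xi_i|)}{|\xi_1\xi_2|}\,\frac{f(x_\xi)}{\sqrt{\norm\xi_2\,\kappa(x_\xi)}}\cos\Bigl(2\pi n\,\xi\cdot x_\xi-\frac\pi4\Bigr)+o(n^{-1/2}),
\]
and the series converges absolutely. In particular, $R_n(\rho)=O(n^{-1/2})$.
\end{theorem}
\begin{IEEEproof}
The series is dominated by a multiple of $\sum_{1\le k\le l}k^{-1}l^{-3/2}\ln 2k<\infty$. Cut $E$ into eight standard pieces. On each one, $g''$ lies between positive constants and $g'$ increases from $0$ to $1$.

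We first bound the tails. The set $\{G'\ge2^r\}$ has length $O(4^{-r})$, and $|G''|=g''/g'^3$ is comparable to $8^r$ on $J_r$. For $4^r\le n$, part 3 of Lemma \ref{lem:vdc} with $\lambda=c\,8^rk/n$ bounds $S_{n,k}$ on any subinterval of $J_r$ by $C(k/n)^{1/2}2^{-r/2}$. The rest of $J$ has length $O(1/n)$. Therefore
\begin{equation}\label{eq:tail}
\sqrt n\,\bigl|S_{n,k}(\{G'\ge M\})\bigr|\le C\bigl(\sqrt{k/M}+1/\sqrt n\bigr)\qquad(M\ge1).
\end{equation}
Since $\sum_ka_k\sqrt k<\infty$, it is enough to treat a fixed $k$ and the interval $J'=\{G'\le M\}$ for a fixed irrational $M>1$, and then to let $M\to\infty$ and sum over $k$.

Apply \eqref{eq:poisson} on $J'$. The integrals with $l/k\notin[1,M]$ are $O(1/n)$. If $G'(y_0)=l/k\in(1,M)$, then
\[
\int_{J'}w\,\e(n\phi_{k,l})\dd y=\frac{w(y_0)}{\sqrt{nk|G''(y_0)|}}\,\e\bigl(n\phi_{k,l}(y_0)-\tfrac18\bigr)+o(n^{-1/2}).
\]
Indeed, the range $|y-y_0|>A/\sqrt n$ contributes $O(1/(A\sqrt n))$ by Lemma \ref{lem:vdc}. The remaining range, rescaled by $\sqrt n$, gives Fresnel's integral as $n\to\infty$ and then $A\to\infty$. If $l=k$, then $y_0$ is an endpoint and we get half of this value.

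The vector $\xi=(k,-l)$ is an outer normal at $(G(y_0),y_0)$, so $\phi_{k,l}(y_0)=\xi\cdot x_\xi$. If the piece has weight $q$, then at that point
\[
qw=f/|T_1|,\qquad k|G''|=\norm\xi_2\,\kappa/T_2^2,\qquad |T_2/T_1|=k/l.
\]
Since $a_kk/l=\Cin(2\pi k)/(\pi^2kl)$, Lemma \ref{lem:reduction} produces the term of the series indexed by $\xi$. In the original coordinates, each $\xi$ with $0\ne|\xi_1|\ne|\xi_2|\ne0$ comes from exactly one piece. Each diagonal $\xi$ receives one half from each of two adjacent pieces.
\end{IEEEproof}

Formula \eqref{eq:circle} is the case $f=1/(2\pi)$, $\kappa=1$. There $h(\rho)=\ln2\pi+\frac4\pi\int_0^{\pi/4}(\ln\cos t+\frac12\tan t)\dd t$.

\subsection{Curves with a H\"older tangent}

A continuous tangent that turns must pass through rational slopes. The next arc passes through them as quickly as the H\"older condition allows.

\begin{theorem}\label{thm:holder}
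For each $0<\alpha<1$ there is a convex arc in $\Rr^2$, with $\alpha$-H\"older and nonconstant unit tangent, such that every arc law on it or on a translate of it satisfies $R_n(\rho)=O(n^{-1/(1+\alpha)})$.
\end{theorem}
\begin{IEEEproof}
Let $\vartheta=\sqrt2-1$, and consider the measure on $[1,2]$
\[
\omega=\sum_{r\ge0}2^{-r/\alpha}\sum_{i=0}^{2^r-1}\delta_{\beta_{r,i}},\qquad\beta_{r,i}=1+\frac{i+\vartheta}{2^r}.
\]
Its mass $W$ is finite because $\alpha<1$. Let $G':[0,W]\to[1,2]$ be the nonincreasing function that maps the Lebesgue measure to $\omega$, and let $G$ be a primitive. An open subinterval of $[1,2]$ of length $t$ contains a point $\beta_{r,i}$ with $2^{-r}\ge t/4$, so its $\omega$-measure is at least $(t/4)^{1/\alpha}$. Hence $|G'(y)-G'(y')|\le4|y-y'|^\alpha$. The arc $x=G(y)$ is standard and has the required tangent. What follows applies equally to its translates.

Apply \eqref{eq:poisson} with $L=2k+1$. Estimate the $l$-th integral trivially where $|kG'-l|<\delta$, and by Lemma \ref{lem:vdc} elsewhere. For $0<\delta\le\frac12$, this gives
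\begin{equation}\label{eq:slopes}
|S_{n,k}|\le C\Bigl(\omega\{\beta:\near{k\beta}<\delta\}+\frac k{n\delta}\Bigr).
\end{equation}
Let $\varepsilon_k=\near{k\vartheta}$, let $m_k$ be the largest power of $2$ that divides $k$, and take $\delta=\varepsilon_kt$ with $0<t\le1$. Since $2^rk\beta_{r,i}\equiv k\vartheta$ modulo $1$, the inequality $\near{k\beta_{r,i}}<\delta$ forces $2^r>1/t$. For fixed $r$, the numbers $k\beta_{r,i}$ are equally spaced modulo $1$, each with multiplicity $\gcd(k,2^r)\le m_k$. So at most $2^{r+1}\delta+m_k\le2^rt+m_k$ of them satisfy that inequality. Therefore
\[
\omega\{\beta:\near{k\beta}<\delta\}\le\sum_{r:\,2^r>1/t}2^{-r/\alpha}(2^rt+m_k)\le Cm_kt^{1/\alpha}.
\]
For $k\le n$, choose $t=(k/n)^{\alpha/(1+\alpha)}$. Then \eqref{eq:slopes} becomes
\[
|S_{n,k}|\le C\,(k/n)^{1/(1+\alpha)}\,(m_k+1/\varepsilon_k).
\]
For $k>n$ this bound is trivial.

Clearly $\sum_{k\le K}m_k=O(K\ln K)$ for $K\ge2$. Since $\vartheta$ is a quadratic irrational, the points $k\vartheta$ with $0\le k\le K$ are $c/K$-separated modulo $1$, so $\sum_{k\le K}1/\varepsilon_k=O(K\ln K)$ too. Summing over dyadic ranges of $k$, we see that $\sum_ka_kk^{1/(1+\alpha)}(m_k+1/\varepsilon_k)$ is finite. Lemma \ref{lem:reduction} finishes the proof.
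\end{IEEEproof}

\begin{remark}
The bend in Theorem \ref{thm:plane} cannot be omitted. On a segment with $G'=\sqrt2$, summing a geometric series gives $S_{n,k}=O(1/(n\varepsilon_k))$, and therefore $R_n=O(1/n)$.
\end{remark}

\section{Curves in arbitrary dimension}\label{sec:space}

We now drop convexity and allow any $d\ge2$. Let $\rho^u$ be the law of $X+u$. The entropy $\Hn(\rho^u)$ is $\Zz^d$-periodic in $u$, and $\norm\cdot_{L^1}$ will refer to $u\in[0,1]^d$.

\subsection{Exit times}

For $v\ne0$ and $z\in\Rr^d$ with no integer coordinate, define
\[
\tau(v,z)=\inf\{r>0:\lfloor z+rv\rfloor\ne\lfloor z\rfloor\},\qquad\psi(v,z)=-1-\ln\tau(v,z).
\]
The next lemma, proved in the appendix, replaces the curve by its tangent line inside each cube.

\begin{lemma}\label{lem:tangent}
Every arc law satisfies
\[
\Bigl\|\Hn(\rho^u)-\ln n-\int_0^1\psi\bigl(v(s),n\gamma(s)+nu\bigr)\dd s\Bigr\|_{L^1}=O\Bigl(\frac{\ln2n}n\Bigr).
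\]
\end{lemma}

Set $\chi_0(t)=1-|t|$ and $\chi_k(t)=-\sin(\pi k|t|)/(\pi k)$ for $k\ne0$.

\begin{lemma}\label{lem:fourier}
The periodic function $\psi(v,\cdot)$ has mean $\Phi(v)$. Its Fourier coefficient at $\xi\in\Zz^d\setminus\{0\}$ is
\begin{equation}\label{eq:coef}
\hat\psi(v,\xi)=-\int_0^{1/\norm v_\infty}\e(r\,\xi\cdot v/2)\prod_{i=1}^d\chi_{\xi_i}(rv_i)\frac{\mathrm dr}r.
\end{equation}
This coefficient depends on $v$ only through $v/\norm v_2$, and
\[
|\hat\psi(v,\xi)|\le B_\xi:=\frac{1+\ln\norm\xi_\infty}{\prod_i\max(1,|\xi_i|)}.
\]
\end{lemma}
\begin{IEEEproof}
Since $\tau\le1/\norm v_\infty$,
\[
\psi=\ln\norm v_\infty-1+\int_0^{1/\norm v_\infty}\bigl(1-\mathbf 1_{\{\tau>r\}}\bigr)\frac{\mathrm dr}r.
\]
Modulo $\Zz^d$, the set $\{\tau>r\}$ is a product. Its $i$-th factor is the complement of the interval with endpoints $0$ and $-rv_i$, whose indicator has $k$-th Fourier coefficient $\e(krv_i/2)\chi_k(rv_i)$. Fubini's theorem gives \eqref{eq:Phi} and \eqref{eq:coef}. For the bound, use $|\chi_k(t)|\le\min(|t|,1/|k|)$ at a largest coordinate of $\xi$, and $|\chi_k|\le1/\max(1,|k|)$ at the others.
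\end{IEEEproof}

\subsection{The lower bound for almost every translate}

\begin{theorem}\label{thm:space}
Let $\rho$ be a curve law on $\Rr^d$ that has an $\alpha$-bend. Then $\rho^u$ satisfies \eqref{eq:LB} for Lebesgue-almost every $u\in\Rr^d$.
\end{theorem}
\begin{IEEEproof}
We first choose a frequency. The bend has a point near which $T$ is not constant. On a neighborhood of it some $T_j$ does not vanish, so some ratio $T_i/T_j$ is continuous and nonconstant there, and takes a nonzero rational value. After permuting the coordinates, we get a point $x_0$ of the bend and a vector $\zeta=(k,l,0,\dots,0)\in\Zz^d$ such that
\[
kl\ne0,\qquad\zeta\cdot T(x_0)=0,\qquad T_1(x_0)\ne0.
\]
Define the continuous nonnegative function
\[
A(T)=\int_0^{1/\norm T_\infty}\frac{\sin^2(\pi rkT_1)}{\pi^2|kl|}\prod_{i\ge3}(1-r|T_i|)\frac{\mathrm dr}r.
\]
Let $M_N$ be the maximum over $\theta\in[0,1]$ of $\int A(T)F_N(\zeta\cdot x-\theta)\dd\rho(x)$, attained at $\theta_N$. On the bend near $x_0$, we have $A(T)\ge c$ and $|\zeta\cdot(x-x_0)|\le C\norm{x-x_0}_2^{1+\alpha}$. So \eqref{eq:fejer} implies
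\begin{equation}\label{eq:MN}
M_N\ge cN^{\alpha/(1+\alpha)}.
\end{equation}

Next we isolate the frequency $\zeta$. The sum of $B_\xi^2$ over $\norm\xi_\infty>N^2$ is $O(N^{-2}\ln^2N)$. Lemmas \ref{lem:mixture}, \ref{lem:tangent} and \ref{lem:fourier} and Parseval's identity thus give, for $1\le n\le N$,
\begin{equation}\label{eq:expansion}
\Bigl\|R_n(\rho^u)-\sum_{0<\norm\xi_\infty\le N^2}\int\hat\psi(T,\xi)\,\e\bigl(n\xi\cdot(x+u)\bigr)\dd\rho(x)\Bigr\|_{L^1}=O\Bigl(\frac{\ln N}n\Bigr).
\end{equation}
Let $D_N(t)=\sum_{n=1}^N(1-n/N)\e(nt)$. Then $2\Re D_N=F_N-1$ and $|D_N(t)|\le W_N(t):=\min(N,1/\near t)$, where $\int_0^1W_N\dd t=O(\ln N)$. Put
\[
Z_N(u)=-2\Re\sum_{n=1}^N\Bigl(1-\frac nN\Bigr)\e\bigl(-n(\theta_N+\zeta\cdot u)\bigr)R_n(\rho^u).
\]
The frequency $\xi$ in \eqref{eq:expansion} contributes to $Z_N(u)$ the term
\[
-2\Re\int\hat\psi(T,\xi)\,D_N\bigl(\xi\cdot x-\theta_N+(\xi-\zeta)\cdot u\bigr)\dd\rho(x).
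\]
For $\xi=\zeta$ this term does not depend on $u$; call it $P_N$. For $\xi\ne\zeta$ its $L^1$-norm is $O(B_\xi\ln N)$. The sum of the $B_\xi$ involved is $O(\ln^{d+1}N)$, so
\begin{equation}\label{eq:concentration}
\norm{Z_N-P_N}_{L^1}=O(\ln^{d+2}N).
\end{equation}

We now compare $P_N$ with $M_N$. Because $\bigl||kT_1|-|lT_2|\bigr|\le|\zeta\cdot T|$,
\[
\bigl|\e(r\,\zeta\cdot T/2)\sin(\pi r|lT_2|)-\sin(\pi r|kT_1|)\bigr|\le2\pi r|\zeta\cdot T|.
\]
Inserting this in \eqref{eq:coef} and using the Cauchy--Schwarz inequality in $r$, we get $|\hat\psi(T,\zeta)+A(T)|\le CA(T)^{1/2}|\zeta\cdot T|$. Hence
\[
P_N\ge M_N-C-C\Bigl(\int A(T)W_N(\zeta\cdot x-\theta_N)\dd\rho\Bigr)^{1/2}\Bigl(\int|\zeta\cdot T|^2W_N(\zeta\cdot x-\theta_N)\dd\rho\Bigr)^{1/2}.
\]
By \eqref{eq:fejer}, $W_N(t)\le C\sum_{|j|\le N}F_N(t-j/N)/(1+|j|)$. Since $M_N$ is a maximum, the first integral is $O(M_N\ln N)$. For the second, consider one arc and put $\phi(s)=\zeta\cdot\gamma(s)-\theta_N$ and $V_N(t)=\int_0^tW_N$. The arc contributes at most a constant times
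\[
\int_0^1\phi'^2\,W_N(\phi)\dd s=\int_0^1\phi'\,(V_N\circ\phi)'\dd s.
\]
Integration by parts shows that this is $O(\ln N)$, since $\phi'$ has bounded variation and $V_N\circ\phi=O(\ln N)$. Thus $P_N\ge M_N-C-CM_N^{1/2}\ln N$. By \eqref{eq:MN}, $P_N\ge cN^{\alpha/(1+\alpha)}$ for large $N$.

Finally, adding a constant to $R_n(\rho^u)$ changes $Z_N(u)$ by that constant times $Y_N(u):=1-F_N(\theta_N+\zeta\cdot u)$, and $\norm{Y_N}_{L^1}\le2$. By \eqref{eq:concentration}, the sum of $N^{-\alpha/(1+\alpha)}(|Z_N-P_N|+|Y_N|)$ over the powers of two is integrable in $u$. Its terms therefore tend to zero for almost every $u$. For such $u$, every $\Lambda$, and every sufficiently large power of two $N$,
\[
2\sum_{n=1}^N\bigl|\Hn(\rho^u)-\ln n-\Lambda\bigr|\ge P_N-o\bigl(N^{\alpha/(1+\alpha)}\bigr)\ge cN^{\alpha/(1+\alpha)}.
\]
The left-hand side is nondecreasing in $N$, so the bound extends to all large $N$ with a smaller $c$.
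\end{IEEEproof}

The exponent is optimal for every $d\ge2$. To see this, place the curves of Theorems \ref{thm:hardy} and \ref{thm:holder} in a coordinate plane.

\section{Stratified measures}\label{sec:strat}

Atoms and a regular absolutely continuous part do not affect the rates found above.

\begin{proposition}\label{prop:strat}
Let $\rho=q_0\rho_0+q_1\rho_1+q_2\rho_2$ be a probability measure on $\Rr^d$, $d\ge2$, with $q_1>0$. Suppose that $\rho_0$ has finite support, $\rho_1$ is a curve law with carrier $E$, and $\rho_2$ has a bounded, compactly supported Lebesgue density of bounded variation. Let $\mu$ be the sum of the counting measure on the atoms, the restriction of $\mathcal H^1$ to $E$, and the Lebesgue measure. Then
\[
\Hn(\rho)=(q_1+dq_2)\ln n+H_\mu(\rho)+q_1\int\Phi(T)\dd\rho_1+q_1R_n(\rho_1)+O\Bigl(\frac{\ln2n}n\Bigr).
\]
\end{proposition}
\begin{IEEEproof}
Guess the label $Y$ from the cube as follows: choose $0$ if the cube contains an atom, otherwise $1$ if it meets $E$, and otherwise $2$. Only $O(n)$ cubes meet $E$ and each has $\rho_1$-mass $O(1/n)$, so the probability of error is $O(1/n)$. By Fano's inequality, the last term of \eqref{eq:chain} is $O(n^{-1}\ln2n)$.

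For large $n$, $\Hn(\rho_0)=H_\#(\rho_0)$. Let $f$ be the density of $\rho_2$, let $f_n$ be its average on each cube, and put $\eta(t)=-t\ln t$. Then $\Hn(\rho_2)=d\ln n+\int\eta(f_n)\dd x$. Poincar\'e's inequality gives $\int|f-f_n|\dd x=O(1/n)$, and $|\eta(s)-\eta(t)|\le C(|s-t|+1/n)\ln2n$ for bounded $s,t\ge0$. So $\int\eta(f_n)\dd x=\int\eta(f)\dd x+O(n^{-1}\ln2n)$. The claim follows from \eqref{eq:chain} and the chain rule $H_\mu(\rho)=H_\#(Y)+\sum_iq_iH_{\mu_i}(\rho_i)$ of \cite[Lem.~4]{Vigneaux}, where the $\mu_i$ are the three summands of $\mu$.
\end{IEEEproof}

The error terms add up to $O(\ln^2N)$ over $n\le N$. So whenever $\rho_1$ satisfies \eqref{eq:LB}, so does $\rho$, with $\ln n$ multiplied by the mean dimension $q_1+dq_2$. The criterion for the existence of the dimensional entropy and the estimates of Section \ref{sec:sharp} carry over in the same way.

\section{Final remarks}

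Two questions remain open.

The first is whether Theorem \ref{thm:space} holds for every translate of a smooth curve when $d\ge3$. The argument of Section \ref{sec:plane} does not extend, because the coefficients \eqref{eq:coef} with $\xi\cdot v=0$ no longer share one sign. They are nonpositive when $\xi$ has two nonzero coordinates, but positive for $\xi=(1,1,1)$ and $v=(1,1,-2)$.

The second concerns strata of dimension $m\ge2$. Taking the product with the uniform law on $[0,1]^{m-1}$ adds exactly $(m-1)\ln n$ to $\Hn$. Hence, for every $0<m<d$, Theorem \ref{thm:plane} and Example \ref{ex:nolimit} give an analytic $m$-dimensional cylinder in $\Rr^d$ whose remainder is not $o(n^{-1/2})$, and a smooth one that has no dimensional entropy. We have not proved a lower bound valid for all curved $m$-dimensional strata. Stationary phase suggests an oscillating term of order at least $n^{-m/2}$ on closed manifolds, which is too small to be detected by an approximation like Lemma \ref{lem:tangent}.

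\appendices

\section{Proof of Lemma \ref{lem:tangent}}

For $s\in[0,1]$, put $v=v(s)$ and $z=n\gamma(s)+nu$. When $u$ is uniform on $[0,1]^d$, the point $z$ is uniform modulo $\Zz^d$. Let $Q$ be the unit cube of the lattice that contains $z$, and consider the rescaled arc $\Gamma(r)=n\gamma(s+r/n)+nu$. Let $t_0$ be the total time that $\Gamma$ spends in $Q$. Let $t_+$ and $t_-$ be the forward and backward times, starting from $r=0$, until $\Gamma$ leaves the interior of $Q$ or ends. Write $\tau=\tau(v,z)$.

By definition, $\Hn(\rho^u)-\ln n=-\int_0^1\ln t_0\dd s$. For almost every $u$, the set of $s$ for which $z$ has no integer coordinate has full measure. On a component of this set of length $t/n$, we have $t_++t_-=t$, and the mean of $\ln t_+$ is $\ln t-1$. Hence $\int_0^1\ln(t_++t_-)\dd s=1+\int_0^1\ln t_+\dd s$. The difference to be estimated is therefore $\int_0^1\Theta\dd s$, where
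\[
\Theta=\ln\frac{t_++t_-}{t_0}+\ln\frac\tau{t_+}.
\]

Since $\gamma$ is bi-Lipschitz, there is a constant $B\ge1$ such that $\tau\le B$ and $\Gamma(r)\notin\overline Q$ for $|r|\ge B$. Moreover, $t_0$, $t_\pm$ and $\tau$ are at least $c\min\{\near{z_1},\dots,\near{z_d},ns,n(1-s)\}$. Writing $\ln^-t=\max(0,-\ln t)$, we get
\begin{equation}\label{eq:crude}
|\Theta|\le C\Bigl(1+\sum_j\ln^-\near{z_j}+\ln^-(ns)+\ln^-(n(1-s))\Bigr).
\end{equation}
The same bound holds for each logarithm above, which justifies their integration. It also shows that the $s$ within $B/n$ of $0$ or $1$ contribute $O(1/n)$ to the $L^1$-norm.

Now fix $s\in[B/n,1-B/n]$. Let $\delta=\delta(s)$ be the sum of $1/n$ and the oscillation of $v$ on $[s-B/n,s+B/n]$. Then $\delta$ is bounded and $\int\delta\dd s=O(1/n)$, so it suffices to prove that
\begin{equation}\label{eq:goal}
\norm\Theta_{L^1}\le C\delta\ln2n.
\end{equation}
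By \eqref{eq:crude}, the event $\min_j\near{z_j}\le B\delta$ contributes at most this much. We work on its complement.

For $|r|\le B$ we have $\norm{\Gamma(r)-z-rv}_\infty\le\delta|r|$. Let $Q^-$ and $Q^+$ be the open and closed cubes obtained by moving each face of $Q$ inwards and outwards, respectively, by $B\delta$. The sets $I^\pm=\{r\in[-B,B]:z+rv\in Q^\pm\}$ are intervals that contain $0$. Both $\Gamma(r)$ and $z+rv$ lie in the interior of $Q$ for $r\in I^-$, and outside $\overline Q$ for $r\in[-B,B]\setminus I^+$. Therefore
\[
0\le t_0-t_+-t_-\le|I^+\setminus I^-|,\qquad|t_+-\tau|\le|I^+\setminus I^-|.
\]

Put $b_i=|v_i|+\delta$. Each $r\in I^+\setminus I^-$ satisfies $\near{z_i+rv_i}\le B\delta$ for some $i$. For a given $i$, such $r\in[-B,B]$ exist only if $\near{z_i}\le Bb_i$, and their measure is at most $C\min(1,\delta/|v_i|)\le C\delta/b_i$. On the other hand, $t_+$ and $\tau$ are at least $\min_j\near{z_j}/b_j$. It follows that
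\[
|\Theta|\le C\sum_{i,j}\frac\delta{b_i}\,\mathbf 1_{\{\near{z_i}\le Bb_i\}}\,\frac{b_j}{\near{z_j}}.
\]
The integral of $1/\near{z_j}$ over $\{\near{z_j}>B\delta\}$ is $O(\ln2n)$, because $\delta\ge1/n$. If $i=j$, the factors $b_i$ and $b_j$ cancel. If $i\ne j$, then $z_i$ and $z_j$ are independent, the indicator has mean at most $2Bb_i$, and $b_j$ is bounded. In both cases the term has integral $O(\delta\ln2n)$. This proves \eqref{eq:goal} and the lemma. \hfill$\blacksquare$

\end{document}
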